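# Between sup and inf: The value of unlabeled data when cluster boundaries touch

Claude

*Autonomous unpublished manuscript*

*There is a mean in things; there are, after all, definite boundaries* – Horace

## Abstract

Under the cluster assumption, unlabeled data can make a learner as accurate as a clairvoyant who knows the clusters, provided that a margin separates the cluster boundaries. Singh, Nowak and Zhu first measured this separation by a supremum and later corrected it to an infimum. These are the two ends of the scale of power means of order $s$, and we ask what happens in between.

We study regression with a fixed number $K\ge2$ of possibly overlapping components in dimension $d\ge2$. Densities and regression functions are Hölder-$\alpha$, boundaries are Hölder-$\beta$ graphs with $\beta\ge1$, and there are $n$ labeled and $m\ge n^2$ unlabeled points. Without unlabeled data, the boundaries add $t_n=n^{-\beta/(\beta+d-1)}$ to the clairvoyant minimax risk. For a small fixed margin, unlabeled data leave this term unchanged if $s>0$. If $-1/\beta<s<0$, they reduce it to $t_n^{1+|s|}$, and knowing the marginal exactly does no better. If $s<-1/\beta$, or $\beta=1$ and $s=-1$, polynomially many unlabeled points remove it. At $s=-1/\beta$ with $\beta>1$, it becomes $t_n^{1+1/\beta}/\log m$. When $t_n^{1+1/\beta}$ is polynomially larger than the clairvoyant risk, the clairvoyant rate is then attainable, but only with $\exp(n^{\Theta(1)})$ unlabeled points.

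## 1 Introduction

Semi-supervised learning (SSL) uses $m$ unlabeled points in addition to the $n$ labeled points available to supervised learning (SL). The extra points are useful when the marginal density reveals the sets on which the target function is smooth. Singh, Nowak and Zhu [1] quantified this for mixtures whose components lie between Lipschitz graphs. They showed that if the graphs are far enough apart, polynomially many unlabeled points give essentially the performance of a clairvoyant learner who knows these sets.

The meaning of "far enough apart" changed after publication. In [1], the distance between two boundaries is their largest vertical gap. In the errata [2], it is their smallest gap. The first definition lets boundaries coincide over large regions, while the second forbids them to meet at a single point. Many ordinary configurations, such as two boundaries that cross, lie in between. How much separation does unlabeled data actually need?

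We measure the gap by its power mean of order $s$, so that $s=+\infty$ is the original margin and $s=-\infty$ is the corrected one. We also allow Hölder-$\beta$ boundaries for any $\beta\ge1$. For a fixed margin and $m\ge n^2$, our findings are as follows.

**1) The critical order** - Polynomially many unlabeled points give the clairvoyant rate when $s<-1/\beta$. For Lipschitz boundaries they also do so at $s=-1$, so the infimum in [2] can be weakened to a harmonic mean.

**2) Labels that cannot be replaced** - When $s>-1/\beta$ and $s\neq0$, we find the minimax risk up to constants. It contains a term that no amount of unlabeled data removes. For $s>0$, including the original definition, SSL has the same minimax rate as SL.

**3) A logarithmic law** - When $s=-1/\beta$ and $\beta>1$, the additional risk is proportional to $1/\log m$, with matching upper and lower bounds.

The obstruction is that a learner can see every boundary and still not know which is which. Suppose two components of equal density have upper boundaries $\frac12+u$ and $\frac12-u$. The marginal reveals $|u|$. The sign of $u$ determines which component occupies each lens between the two boundaries, and a lens whose sign is ambiguous needs its own label.

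Earlier analyses of the value of unlabeled data treat parametric mixtures [3], connected level sets [4], smoothness and manifold assumptions [5], and density-sensitive metrics [6, 7]. Intersecting manifolds are considered in [8], and the distinction between a known marginal and a finite unlabeled sample is examined in [9]. The closest work is [1, 2]. We know of no earlier minimax rates for margins between its two definitions.

Several of our tools have precedents. A negative moment of the gap resembles the low-noise condition of [10], whose interaction with smoothness and sign changes is studied in [11]. In phase retrieval, it is known that phases can be ambiguous on separate components and that stability is governed by isoperimetry [12, 13]. Our local scale is of the kind used by Fefferman and Phong [14].

Section 2 defines the model, Section 3 describes what unlabeled data reveal, and Section 4 gives the rates. Proofs are deferred to Section 6.

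## 2 Model distributions and a scale of margins

Fix $d\ge2$, $K\ge2$, $\alpha>0$, $\beta\ge1$ and $L\ge2$. Write $x=(z,x_d)$ with $z\in\mathcal Z=[0,1]^{d-1}$, and let $|E|$ denote the Lebesgue measure of a set $E$. Put $\beta_0=\lceil\beta\rceil-1$. We write $\|g\|_\beta\le L$ if all partial derivatives of $g$ of order at most $\beta_0$ are bounded by $L$, and those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L$. Thus $\beta=1$ is the Lipschitz case of [1].

A distribution is specified by the following objects.

1. **Boundaries** $g_1,\dots,g_{2K}:\mathcal Z\to[0,1]$ with $\|g_j\|_\beta\le L$ and $g_{2k-1}\le g_{2k}$. Component $k$ is supported on $C_k=\{x:g_{2k-1}(z)\le x_d\le g_{2k}(z)\}$.
2. **Weighted densities** $\rho_k:[0,1]^d\to[1/L,L]$ with $\|\rho_k\|_\alpha\le L$, such that $p=\sum_k\rho_k\mathbf 1_{C_k}$ integrates to one. This is the marginal density.
3. **Regression functions** $f_k:[0,1]^d\to[-1,1]$ with $\|f_k\|_\alpha\le L$. A point $X$ from component $k$ has a label $Y\in[-1,1]$ with conditional mean $f_k(X)$.

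The component of a point is not observed. The target is
$$f(x)=\mathbb E[Y\mid X=x]=\frac{\sum_k\rho_k(x)f_k(x)\mathbf 1_{C_k}(x)}{p(x)}.$$
It is smooth on each *decision set*, that is, each set on which $\{k:x\in C_k\}$ is constant and nonempty. Unlike [1], we fix $K$. We also take $\rho_k$ and $f_k$ to be defined on the whole cube, since the supports may now have cusps.

For $s\ne0$, the **margin of order $s$** is
$$\gamma_s=\min_{j\ne l}\Big(\int_{\mathcal Z}|g_j-g_l|^s\,dz\Big)^{1/s},$$
with the supremum of the gap at $s=+\infty$ and its infimum at $s=-\infty$. It is nondecreasing in $s$. Let $\mathcal P_s(\gamma)$ be the collection of distributions with $\gamma_s\ge\gamma$. Overlap is allowed, so both margin signs of [2] are included. Define
$$R_{n,m}=\inf_{\hat f}\sup_{\mathcal P_s(\gamma)}\mathbb E\int(\hat f-f)^2p,$$
where $\hat f$ uses independent samples of $n$ labeled and $m$ unlabeled points. The SL risk is $R_{n,0}$.

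Constants $c,C,c_i,C_i,m_0,\gamma_0$, and those implicit in $\asymp$, depend only on $d,K,\alpha,\beta,L,s$. We use the notation
$$\epsilon_n=n^{-\frac{2\alpha}{2\alpha+d}},\qquad h=n^{-\frac1{\beta+d-1}},\qquad t_n=h^\beta,\qquad \eta=\Big(\frac{\log m}{m}\Big)^{\frac1{\beta+d-1}}.$$
For finite $s<0$ we also write
$$\kappa=-s,\qquad\lambda=\kappa\beta,\qquad W=\gamma^{-\kappa}.$$
The margin condition then reads $\int|g_j-g_l|^{-\kappa}\le W$, and the critical order is $\lambda=1$.

## 3 Learning the decision sets

Two smooth boundaries can be told apart where they cross if their derivatives differ there. We therefore measure the size of a function $u$ at $z$ by
$$[u](z)=\max_{|\nu|\le\beta_0}|\partial^\nu u(z)|^{1/(\beta-|\nu|)}.$$
This is continuous in $z$, and
$$|u|\le[u]^\beta,\qquad[u+v]\le C([u]+[v]),\qquad[u](z)\le C\big([u](z')+|z-z'|\big).\tag{1}$$
The last inequality holds for $\|u\|_\beta\le2L$, by Taylor's theorem.

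Unlabeled data locate every boundary that is locally distinct from the others.

**Lemma 1.** *For $m\ge m_0$, one can use the unlabeled sample to select a member of $\mathcal P_s(\gamma)$, with boundaries $\tilde g_1,\dots,\tilde g_{2K}$, such that with probability at least $1-1/m$, for all $j$ and $z$,*
$$\min_{l\ne j}[g_j-g_l](z)>C_1\eta\quad\Longrightarrow\quad\min_l[g_j-\tilde g_l](z)\le C_1\eta.$$

For finite $s<0$, define
$$B_g=\{z:\min_l[g-\tilde g_l](z)>C_1\eta\},\qquad \mathcal G^*=\{g:\|g\|_\beta\le L,\ |B_g|\le2KW(C_1\eta)^\lambda\}.$$
On the event of Lemma 1, every true boundary belongs to $\mathcal G^*$, by (1) and Markov's inequality.

A member of $\mathcal G^*$ may switch from one fitted boundary to another, and we must count the ways it can do so. A *cut* is a nonempty proper subset $A\subset\{1,\dots,2K\}$. Its two *sides* are $A$ and $A^c$. Put
$$\ell_A(z)=\inf_{z'\in\mathcal Z}\Big\{|z-z'|+\min_{i\in A,\,l\notin A}[\tilde g_i-\tilde g_l](z')\Big\}.$$
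This function is bounded and 1-Lipschitz. By (1) and the margin condition for the fitted boundaries,
$$\ell_A\le\min_{i\in A,\,l\notin A}[\tilde g_i-\tilde g_l]\le C\ell_A,\qquad\int\ell_A^{-\lambda}\le CW.\tag{2}$$
The *lenses of $A$ at level $r$* are the connected components $U$ of $\{\ell_A>r\}$. Give each the weight $v_U=\int_U\ell_A^\beta$, and set
$$\Lambda(r)=\sum_A\sum_U\min\{v_U,1/n\}.$$
This reflects the learner's two options for a lens: ignore it at cost $v_U$, or learn one bit at cost $1/n$.

**Lemma 2.** *Let $s<0$ be finite, and let $r\in[\eta,1]$ be the reciprocal of an integer. There is a finite set $\mathcal G$, determined by the fitted boundaries, that approximates every member of $\mathcal G^*$ to within $\zeta$ in $L^1(\mathcal Z)$, where*
$$\zeta+\frac{\log|\mathcal G|}{n}\le C\Big\{\eta^\beta+Wr^{\beta+\lambda}+\frac{W\eta^\lambda\log m}{n\,r^{d-1}}+\Lambda(C_2r)\Big\}.$$

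The margin limits the number of lenses through an isoperimetric inequality.

**Proposition 1.** *For finite $s<0$ and $0<r<\sigma$,*
$$\Lambda(r)\le C\Big\{\frac1n+W\sigma^{\beta+\lambda}+\frac{Wh^{\beta+1}}{\int_r^\sigma t^{-\lambda}\,dt}\Big\}.$$

The integral in the denominator converges at zero if $\lambda<1$, diverges logarithmically if $\lambda=1$, and diverges polynomially if $\lambda>1$. These cases give the three regimes below.

## 4 SSL performance and the value of unlabeled data

Given a list of candidate boundaries, the labels are used in a standard way.

**Lemma 3.** *Let $\mathcal G$ be a finite set of functions, independent of the labeled sample, that approximates each $g_j$ to within $\zeta$ in $L^1(\mathcal Z)$. Then a least squares estimator has risk at most $C(\epsilon_n+\zeta+n^{-1}\log|\mathcal G|)$.*

In particular, a clairvoyant learner who knows the boundaries attains $\epsilon_n$. Our main result compares SSL with this benchmark.

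**Theorem 1.** *Let $s\neq0$, $0<\gamma\le\gamma_0$, $n\ge2$ and $m\ge n^2$. Then $R_{n,0}\asymp\epsilon_n+t_n$ and $R_{n,m}\ge c\epsilon_n$. Moreover:*

*(a) If $0<s\le\infty$, then $R_{n,m}\asymp\epsilon_n+t_n$.*

*(b) If $-1/\beta<s<0$, then*
$$R_{n,m}\asymp\epsilon_n+t_n\min\{1,(t_n/\gamma)^{|s|}\}.$$

*(c) If $s=-1/\beta$ and $\beta>1$, then*
$$R_{n,m}\asymp\epsilon_n+t_n\min\Big\{1,\frac{(t_n/\gamma)^{1/\beta}}{\log m}\Big\}.$$

*(d) If $-1<s<-1/\beta$, then $R_{n,m}\le C(\epsilon_n+\gamma^sm^{-c})$.*

*(e) If $-\infty\le s\le-1$, then $R_{n,m}\le C(\epsilon_n+\gamma^{-1}\eta^\beta)$.*

*The lower bounds in (a) and (b) hold even if the learner is given $p$.*

The table summarizes the theorem for fixed $\gamma$. Every row has SL risk of order $\epsilon_n+t_n$.

| Order of the margin | SSL minimax risk | Effect on the boundary term |
|---|---|---|
| $0<s\le\infty$, including [1] | $\epsilon_n+t_n$ | None |
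| $-1/\beta<s<0$ | $\epsilon_n+t_n^{1-s}$ | Reduced, but never removed |
| $s=-1/\beta$, $\beta>1$ | $\epsilon_n+t_n^{1+1/\beta}/\log m$ | Removed logarithmically in $m$ |
| $s<-1/\beta$ or $s\le-1$, including [2] | $\epsilon_n$, once $m\ge n^{C}$ | Removed |

For Lipschitz boundaries, the boundary term in (b) is $n^{-(1+|s|)/d}$. Its exponent tends to $2/d$ as $s\downarrow-1$, yet at $s=-1$ the clairvoyant rate is attainable. The minimax exponent therefore jumps at the harmonic mean whenever $\alpha(d-2)>d$.

For smoother boundaries, the transition appears in the amount of unlabeled data required.

**Corollary 1.** *Fix $\gamma\le\gamma_0$, $\beta>1$ and $s=-1/\beta$, and suppose that*
$$b=\frac{2\alpha}{2\alpha+d}-\frac{\beta+1}{\beta+d-1}>0.$$
*Then $R_{n,m_n}=O(\epsilon_n)$ if and only if $\liminf_n n^{-b}\log m_n>0$.*

This follows from (c), since $R_{n,m}$ is nonincreasing in $m$. For example, take $d=\alpha=5$ and $\beta=2$. The SL risk is of order $n^{-1/3}$, and the SSL risk is of order $n^{-2/3}+n^{-1/2}/\log m$. A learner who knows the marginal can simulate arbitrarily many unlabeled points and attain $n^{-2/3}$. A learner who must collect them needs $\exp(\Theta(n^{1/6}))$.

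## 5 Concluding remarks

The correction in [2] is essential, since the original margin gives no improvement in minimax rate. However, the corrected condition is much stronger than necessary. Boundaries may touch, and smooth boundaries may cross, provided the gap has a bounded negative moment of order greater than $1/\beta$.

We have not treated the geometric mean $s=0$ or the range $m<n^2$, and we do not claim that the dependence on $m$ in (d) and (e) is sharp. Our estimators use the class parameters and exhaustive search. Efficient and adaptive versions remain open.

## 6 Proofs

We begin with a consequence of polynomial approximation.

**Lemma 4.** *There is $c_1>0$ such that, for every $H\ge1$, some $H'\ge1$ has the following property. Let $Q\subset\mathcal Z$ be a cube of side $r$, let $z\in Q$, and let $u_1,\dots,u_N$, with $N\le4K$, satisfy $\|u_i\|_\beta\le2L$ and $[u_i](z)\ge H'r$. Then $Q$ has a subcube of side $c_1r$ on which $|u_i|\ge Hr^\beta$ for every $i$.*

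*Proof.* Let $P_i$ be the Taylor polynomial of $u_i$ at $z$ of degree $\beta_0$. Then $|u_i-P_i|\le Cr^\beta$ on $Q$. Equivalence of norms on polynomials gives $\sup_Q|P_i|\ge c(H')^{\beta-\beta_0}r^\beta$.

Rescale $Q$ to the unit cube and normalize each $P_i$ to have sup norm one. By compactness, their product has sup norm at least $c$ and gradient at most $C$. Its absolute value is therefore at least $c/2$ on a subcube of fixed side, and so is that of each factor. Now take $H'$ large. ∎

### 6.1 Proof of Lemma 1

Consider the sets $T=\{x:z\in Q,\ P(z)\le x_d\le P(z)+t\}$, where $Q$ is a cube and $P$ is a polynomial of degree at most $\beta_0$. They form a VC class. Let $\mathbb P_m$ be the empirical measure of the unlabeled sample. Since $p\le KL$, the relative VC inequality [15, Theorem 5.1] gives, with probability at least $1-1/m$,
$$\Big|\mathbb P_m(T)-\int_Tp\Big|\le C\Big(\sqrt{\frac{|T|\log m}{m}}+\frac{\log m}{m}\Big)\quad\text{for all }T.\tag{3}$$
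Fix a countable subfamily of $\mathcal P_s(\gamma)$ whose marginals are $L^1$-dense among those of the class. Select its first member whose marginal $\tilde p$ satisfies (3) with $2C$ in place of $C$, or an arbitrary member if there is none. On the event (3) such a member exists, and $|\int_T(p-\tilde p)|$ is at most three times the right side of (3).

Let $H$ be a large constant, and take $C_1=H'$ from Lemma 4. Suppose the conclusion fails at $(j,z)$. Apply Lemma 4 in a cube of side $\eta$ containing $z$, to the functions $g_j-g_l$ for $l\ne j$ and $g_j-\tilde g_l$ for all $l$. On a subcube $Q'$ of side $c_1\eta$, every other true boundary and every fitted boundary is at least $H\eta^\beta$ away from $g_j$.

Let $P$ be the Taylor polynomial of $g_j$ at $z$. For large $H$ we have $|g_j-P|<H\eta^\beta/4$ on $Q'$. Define
$$T^\pm=\{(z',x_d):z'\in Q',\ H\eta^\beta/4\le\pm(x_d-P(z'))\le H\eta^\beta/2\}.$$
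The vertical translation taking $T^-$ to $T^+$ crosses $g_j$ and no other true or fitted boundary. Under this translation, $p$ changes by at least $1/L-o(1)$, with a fixed sign, while $\tilde p$ changes by $o(1)$. Both error terms are $O((H\eta^\beta)^{\min(\alpha,1)})$. Hence, for $m\ge m_0$,
$$\Big|\int_{T^+}(p-\tilde p)-\int_{T^-}(p-\tilde p)\Big|\ge\frac{|T^+|}{2L},\qquad|T^\pm|=\frac{c_1^{d-1}H}{4}\,\frac{\log m}{m}.$$
For large $H$, this contradicts the bound obtained from (3). ∎

### 6.2 Proof of Lemma 2

We assign a code to each $g\in\mathcal G^*$ and show that functions with the same code are close. The set $\mathcal G$ consists of one function for each code that occurs.

Let $C_3\ge C_1$ be at least the constant $H'$ of Lemma 4 for $H=2C_1^\beta$. Say that $g$ *follows $l$ at $z$* if $[g-\tilde g_l](z)\le C_3r$. This is a closed condition on $z$.

**1. Hidden cubes.** Tile $\mathcal Z$ by closed cubes of side $r$. A cube is *hidden* for $g$ if it contains a point at which $g$ follows no index. By Lemma 4 and $r\ge\eta$, a hidden cube has a subcube of side $c_1r$ contained in $B_g$. There are therefore at most $CW\eta^\lambda r^{-(d-1)}$ hidden cubes.

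The first part of the code lists these cubes. For each, it also records the derivatives $\partial^\nu g$, $|\nu|\le\beta_0$, at the center, rounded to multiples of $r^{\beta-|\nu|}$. The logarithm of the number of possibilities is at most $CW\eta^\lambda r^{-(d-1)}\log m$. If $g$ and $g'$ share this part of the code, then (1) gives
$$[g-g']\le Cr\quad\text{on their hidden cubes}.\tag{4}$$

**2. One bit per large lens.** Let $U$ be a lens of a cut $A$ at level $C_2r$. Choose $C_2$ large enough that, by (1) and (2), at every $z\in U$:

- no function follows indices on both sides of the cut;
- two functions satisfying the inequality in (4) at $z$ do not follow indices on opposite sides.

If $U$ meets no hidden cube, then $g$ follows some index at each point of $U$. The side of that index is constant on $U$, by connectedness. The second part of the code records this side for every such lens with $v_U\ge1/n$. This uses at most $n\Lambda(C_2r)$ bits.

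Suppose $g$ and $g'$ have the same code, and let $U$ be any lens with $v_U\ge1/n$. We claim that they follow opposite sides nowhere in $U$. Let $E$ be the set of points of $U$ where they do. Let $E'$ be the set of points of $U$ that lie in a hidden cube or at which they follow the same side. These sets are closed in $U$, cover $U$, and are disjoint by the choice of $C_2$. Thus $E$ is empty or $E=U$. In the latter case $U$ meets no hidden cube and the recorded bits differ, which is impossible.

**3. Distance between functions with the same code.** On hidden cubes, $|g-g'|\le Cr^\beta$ by (4). At any other point $z$, choose indices $i$ and $l$ minimizing $[g-\tilde g_i](z)$ and $[g'-\tilde g_l](z)$. Then $g$ follows $i$, $g'$ follows $l$, and
$$|g-g'|(z)\le C\eta^\beta+Cr^\beta\mathbf 1_{B_g\cup B_{g'}}(z)+|\tilde g_i-\tilde g_l|(z).$$
Suppose the last term is nonzero, and sort the fitted boundary values at $z$. Between $\tilde g_i(z)$ and $\tilde g_l(z)$ there is a gap of length at least $|\tilde g_i-\tilde g_l|(z)/(2K)$. Let $A$ consist of the indices below that gap. This cut separates $i$ from $l$, and (1) and (2) give $|\tilde g_i-\tilde g_l|(z)\le C\ell_A(z)^\beta$. By Step 2, either $\ell_A(z)\le C_2r$, or $z$ lies in a lens of $A$ with $v_U<1/n$.

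The hidden cubes and $B_g\cup B_{g'}$ have total measure at most $CW\eta^\lambda\le CWr^\lambda$. Also, (2) gives $\int_{\{\ell_A\le C_2r\}}\ell_A^\beta\le CWr^{\beta+\lambda}$. Integrating,
$$\|g-g'\|_1\le C\{\eta^\beta+Wr^{\beta+\lambda}+\Lambda(C_2r)\}.$$
Together with the count of codes, this proves the lemma. ∎

### 6.3 Proof of Proposition 1

Fix a cut and write $\ell=\ell_A$. By (2), the region $\{\ell\le2\sigma\}$ contributes at most $CW\sigma^{\beta+\lambda}$ to $\sum_Uv_U$. It remains to bound $\sum_U\min\{v_U',1/n\}$, where
$$v'_U=\int_{U\cap\{\ell>2\sigma\}}\ell^\beta.$$

Suppose $v'_U>0$. Put $M=\max_U\ell>2\sigma$ and $\mu_U=|U\cap\{\ell>\sigma\}|$. The part of $\mathcal Z$ within distance $M/2$ of a maximizer lies in $U\cap\{\ell>\sigma\}$. Hence $\mu_U\ge cM^{d-1}$, and
$$v'_U\le M^\beta\mu_U\le C\mu_U^{(\beta+d-1)/(d-1)}.$$
Bounding a minimum by a weighted geometric mean, we obtain
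$$\min\{v'_U,1/n\}\le(v'_U)^{\frac{d-2}{\beta+d-1}}\,n^{-\frac{\beta+1}{\beta+d-1}}\le Ch^{\beta+1}\mu_U^{\frac{d-2}{d-1}}.\tag{5}$$

At most one lens has measure greater than $1/2$, and it contributes at most $1/n$. For any other lens, define
$$\psi=\mathbf 1_U\int_r^{\min(\ell,\sigma)}t^{-\lambda}\,dt.$$
Since $\ell=r$ on the boundary of $U$ relative to $\mathcal Z$, this function is Lipschitz. It vanishes on at least half of $\mathcal Z$, and $|\nabla\psi|\le\ell^{-\lambda}\mathbf 1_U$ almost everywhere.

For such functions, the Sobolev–Poincaré inequality on the cube states that $\|\psi\|_{(d-1)/(d-2)}\le C\|\nabla\psi\|_1$, with the sup norm on the left when $d=2$. Therefore
$$\mu_U^{\frac{d-2}{d-1}}\int_r^\sigma t^{-\lambda}\,dt\le C\int_U\ell^{-\lambda}.$$
Insert this in (5), sum over the disjoint lenses using (2), and then sum over cuts. ∎

### 6.4 Proof of Lemma 3

We use two standard results.

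- A Hölder-$\alpha$ ball on $[0,1]^d$ has a sup-norm $\delta$-net of logarithmic size at most $C\delta^{-d/\alpha}$ [16].
- For labels in $[-1,1]$, least squares over a finite class $\mathcal F$ of $[-1,1]$-valued functions has risk at most $C\{\min_{F\in\mathcal F}\int(F-f)^2p+(1+\log|\mathcal F|)/n\}$ [17, Theorem 7.1].

For each nonempty $S\subset\{1,\dots,K\}$, the function $F_S=\sum_{k\in S}\rho_kf_k/\sum_{k\in S}\rho_k$ has Hölder-$\alpha$ norm at most $C$. We have $f(x)=F_{S(x)}(x)$, where $S(x)=\{k:x\in C_k\}$.

Form $\mathcal F$ by choosing each boundary from $\mathcal G$ and each $F_S$ from a $\sqrt{\epsilon_n}$-net clipped to $[-1,1]$, with value zero where no component is present. Then $\log|\mathcal F|\le C(n\epsilon_n+\log|\mathcal G|)$. Replacing the boundaries by their approximations changes $S(x)$ on a set of measure at most $2K\zeta$. Some member of $\mathcal F$ therefore has squared error at most $C(\epsilon_n+\zeta)$. ∎

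### 6.5 Proof of Theorem 1: Upper bounds

Take $\mathcal G$ to be a $t_n$-net of the Hölder-$\beta$ ball on $\mathcal Z$. Its logarithmic size is at most $Ct_n^{-(d-1)/\beta}=Cnt_n$. Lemma 3 gives $R_{n,m}\le R_{n,0}\le C(\epsilon_n+t_n)$. This proves the upper bound in (a) and supplies the first entry of each minimum in (b) and (c).

We may assume that $m$ exceeds a large constant, since otherwise $n$ is bounded. Failure of the event in Lemma 1 adds at most $4/m\le4\epsilon_n$ to the risk.

**Cases (b), (c) and (d).** Here $\lambda<\beta$. Put $q=\eta/h$. Since $m\ge n^2$, we have $q\le Cm^{-c}$. Let $\theta=\min(1,\lambda)/(2d)$, and choose $r\in[hq^\theta,2hq^\theta]$ to be the reciprocal of an integer. Then $r\ge\eta$. Using $1/n=h^{\beta+d-1}$,
$$\frac{\eta^\lambda\log m}{n\,r^{d-1}}\le h^{\beta+\lambda}q^{\lambda/2}\log m\le Ch^{\beta+\lambda}m^{-c}.$$
For any $\sigma>C_2r$, Lemmas 1–3 and Proposition 1 now give
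$$R_{n,m}\le C\Big\{\epsilon_n+\eta^\beta+W\Big(h^{\beta+\lambda}m^{-c}+\sigma^{\beta+\lambda}+\frac{h^{\beta+1}}{\int_{C_2r}^\sigma t^{-\lambda}dt}\Big)\Big\}.\tag{6}$$
Moreover $W\ge1$, and $m\ge n^2$ implies
$$\eta^\beta\log m\le Ch^{2\beta}(\log n)^2\le Ch^{\beta+\lambda}.$$

- If $\lambda<1$, take $\sigma=h$. The integral in (6) is of order $h^{1-\lambda}$, so $R_{n,m}\le C(\epsilon_n+Wh^{\beta+\lambda})$.
- If $\lambda=1$, take $\sigma=hq^{\theta/2}$. The integral is at least $c\log m$, so $R_{n,m}\le C(\epsilon_n+Wh^{\beta+1}/\log m)$.
- If $\lambda>1$, take $\sigma=2C_2r$. The integral is of order $r^{1-\lambda}$, so $R_{n,m}\le C(\epsilon_n+Wm^{-c})$.

Since $Wh^{\beta+\lambda}=t_n(t_n/\gamma)^\kappa$, these are the stated bounds.

**Case (e).** Monotonicity of power means gives $\int|g_j-g_l|^{-1}\le1/\gamma$. Consequently, $u=g_j-g_l$ cannot take both signs. Otherwise, a family of parallel segments of positive measure would join a ball where $u>0$ to a ball where $u<0$. Since $u$ is Lipschitz, $1/|u|$ would have infinite integral on each segment, contradicting Fubini's theorem.

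The true boundaries thus have a fixed order. Outside a set of measure $C\eta^\beta/\gamma$, their values are more than $2(C_1\eta)^\beta$ apart. There, Lemma 1 matches the $2K$ true values bijectively, and in order, to the $2K$ fitted values, with error at most $(C_1\eta)^\beta$. Apply Lemma 3 with $\mathcal G$ the $2K$ pointwise order statistics of the fitted boundaries and $\zeta=C\eta^\beta/\gamma$. ∎

### 6.6 Proof of Theorem 1: Lower bounds

In all constructions, $g_1=0$ and $g_3=1/8$. Any components beyond the first two have equally spaced constant boundaries in $[3/4,1]$ and label zero. All the $\rho_k$ equal the constant that normalizes $p$, which will lie in $[1/2,2]$.

First fix $g_2=3/8$ and $g_4=1/2$, and vary $f_1$ on the slab $0<x_d<1/8$, with labels in $\{-1,1\}$. The marginal does not change, so the classical regression lower bound [17, 18] gives $c\epsilon_n$, even when $p$ is known. In the rest of the proof we may therefore assume that $n$ is large.

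From now on, component 1 has label $1$ and component 2 has label $-1$. We use Assouad's lemma [18, Theorem 2.12] in the following form. Consider distributions indexed by $\omega\in\{-1,1\}^N$, such that changing one coordinate changes the law of the data by at most $1/2$ in total variation. Suppose there are disjoint sets $E_i$ on which all the marginals are bounded below. Suppose also that on $E_i$ the target depends only on $\omega_i$ and changes by at least one when $\omega_i$ is flipped. Then the minimax risk is at least $c\sum_i|E_i|$.

**1. The supervised bound.** This is the usual boundary-fragment construction [1, 19]. Keep $g_4=1/2$, and take $N\asymp h^{-(d-1)}$ disjoint cells of side $h$ with centers $z^i$. Put
$$g_2(z)=\tfrac38+c_0\sum_i\omega_ih^\beta\psi((z-z^i)/h),$$
where $\psi\ne0$ is smooth, is supported inside $[-\frac12,\frac12]^{d-1}$, and has integral zero. The margins of all orders are bounded below. Flipping $\omega_i$ changes the law of one labeled point by at most $Cc_0/n$. It changes the target between $0$ and $-1$ on a set of measure $\asymp c_0/n$. For small fixed $c_0$, we obtain $R_{n,0}\ge cN/n\asymp t_n$.

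**2. A lens with two signs.** Choose an even function $\varphi:\mathbb R\to[0,1]$ that is smooth and positive away from zero, equals $|t|^\beta$ for $|t|\le1/16$, and equals $1$ for $|t|\ge1/8$. Let $\chi\ge0$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. For $w\in[-\frac12,\frac12]^{d-1}$, put $t=|w|-1/4$ and
$$\psi_{+}(w)=\varphi(t)+\xi^\beta\chi(t/\xi),\qquad\psi_{-}(w)=\operatorname{sgn}(t)\varphi(t)+\xi^{\beta-1}t\,\chi(t/\xi).$$
In case (c), take $\xi=\frac1{16}(n/m)^{1/(\beta+1)}$. In cases (a) and (b), omit the terms containing $\chi$ and set $\xi=0$.

Both functions have Hölder-$\beta$ norm at most $C$, uniformly in $\xi$. They equal $1$ for $|w|\ge3/8$, and $\psi_\pm=\pm1$ for $|w|\le1/8$. Furthermore,
$$\int\big||\psi_+|-|\psi_-|\big|\le C\xi^{\beta+1}.\tag{7}$$
For $|t|\le1/16$ we have $|\psi_\pm|\ge c|t|(|t|+\xi)^{\beta-1}$. In cases (b) and (c), where $\kappa<1$, integration gives
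$$\int|\psi_\pm|^{-\kappa}\le CJ,\qquad J=\begin{cases}1&\text{in (b)},\\ \log m&\text{in (c)}.\end{cases}\tag{8}$$

**3. The hypotheses.** Tile $[0,a]^{d-1}$, where $a=Mh\le1/2$ for an integer $M\ge1$, by $N=M^{d-1}$ cells of side $h$ with centers $z^i$. Define
$$u_\omega(z)=\begin{cases}h^\beta\psi_{\omega_i}((z-z^i)/h)&\text{in cell }i,\\[2pt] h^\beta+\sum_{k=1}^{d-1}(z_k-a)_+^\beta&\text{outside }[0,a]^{d-1}.\end{cases}$$
Then $\|u_\omega\|_\beta\le C$. Set
$$g_2=\tfrac12+c_0u_\omega,\qquad g_4=\tfrac12-c_0u_\omega,$$
with $c_0$ small enough that these boundaries are admissible and lie in $[3/8,5/8]$. The sum of the component volumes does not depend on $\omega$, so neither does the normalizing constant. The marginal depends on $u_\omega$ only through $|u_\omega|$.

Flipping $\omega_i$ affects only a region of volume $Cc_0h^{\beta+d-1}=Cc_0/n$. The law of one labeled point therefore changes by at most $Cc_0/n$. By (7), the marginal changes by at most
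$$Cc_0\,\xi^{\beta+1}/n\le Cc_0/m,$$
and in cases (a) and (b) it does not change at all. Fix $c_0$ so that the law of all the data changes by at most $1/2$.

On the set
$$E_i=\{x:|z-z^i|\le h/8,\ |x_d-\tfrac12|<c_0h^\beta\},$$
exactly one component is present and $f=\omega_i$. Since $|E_i|\asymp1/n$, the minimax risk over these hypotheses is at least $cN/n$.

**4. The margin.** Every pair of boundaries other than $(g_2,g_4)$ is separated by a constant. In case (a), take $M=\lfloor1/(2h)\rfloor$. Since $u_\omega\ge4^{-\beta}$ on $\{z_1\ge3/4\}$, we have $\gamma_s\ge c$. The lower bound is $cN/n\asymp t_n$.

In cases (b) and (c), the cells contribute at most $CNh^{d-1-\lambda}J$ to $\int|u_\omega|^{-\kappa}$, by (8). Slicing the remaining region according to $t=\max_k(z_k-a)$ bounds its contribution by
$$C\int_0^1(h+t)^{-\lambda}(a+t)^{d-2}\,dt.$$
This is at most $C$ when $\lambda<1$. When $\lambda=1$, it is at most $C(1+a^{d-2}\log n)\le C(1+Nh^{d-2}\log m)$. In both cases,
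$$\int|g_2-g_4|^{-\kappa}\le C(1+Nh^{d-1-\lambda}J).$$
For $\gamma\le\gamma_0$, the hypotheses therefore belong to $\mathcal P_s(\gamma)$ whenever $N\le cWh^{\lambda-(d-1)}/J$.

Choose the largest $M$ satisfying this condition and $Mh\le1/2$. The lower bound is then
$$\frac{cN}{n}\asymp\min\Big\{h^\beta,\frac{Wh^{\beta+\lambda}}{J}\Big\},$$
as claimed in (b) and (c). If even $M=1$ is not allowed, this minimum is at most $C/n$, and the bound $c\epsilon_n$ already covers it. ∎

## References

[1] A. Singh, R. D. Nowak and X. Zhu. Unlabeled data: Now it helps, now it doesn't. *NIPS*, 2008.

[2] A. Singh, R. D. Nowak and X. Zhu. Errata to [1].

[3] V. Castelli and T. M. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inform. Theory* 42, 1996.

[4] P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR* 8, 2007.

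[5] J. Lafferty and L. Wasserman. Statistical analysis of semi-supervised regression. *NIPS*, 2007.

[6] M. Azizyan, A. Singh and L. Wasserman. Density-sensitive semisupervised inference. *Ann. Statist.* 41, 2013.

[7] R. Tan and Y. Zang. High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573, 2026.

[8] A. B. Goldberg, X. Zhu, A. Singh, Z. Xu and R. Nowak. Multi-manifold semi-supervised learning. *AISTATS*, 2009.

[9] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.

[10] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.

[11] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[12] R. Alaifari, I. Daubechies, P. Grohs and R. Yin. Stable phase retrieval in infinite dimensions. *Found. Comput. Math.* 19, 2019.

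[13] P. Grohs and M. Rathmair. Stable Gabor phase retrieval and spectral clustering. *Comm. Pure Appl. Math.* 72, 2019.

[14] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75, 1978.

[15] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[16] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[17] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
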